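\documentclass[12pt]{article}
\usepackage{amssymb,mathtools,geometry,parskip,amsthm,hyperref}
\let\leq\leqslant
\let\geq\geqslant
\let\epsilon\varepsilon
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{How small can the biases of a\\ Random Vector Functional Link network be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Random Vector Functional Link (RVFL) network has one hidden layer, which is drawn at random and never trained. To approximate Lipschitz functions uniformly on a domain of radius $R$ in $\R^m$, Salanevich and Schavemaker use ReLU nodes with $N(0,\sigma^2I_m)$ weights and biases uniform on $[-\beta,\beta]$, where $\beta=\sigma R\sqrt m$. We determine how the required width depends on $\beta$, and find that the critical range is $m$ times smaller. With $s=\beta\sqrt m/(\sigma R)$, the width for $\ell$-Lipschitz targets and accuracy $\epsilon$ is $\max\{s,s^{-m}\}$ times a factor between $(c\ell R/\epsilon)^{m-1}$ and $(C\ell R/\epsilon)^{m+3}$, where $c,C$ are absolute constants. We also consider networks of unlimited width whose kinks all pass within distance $r\leq R/2$ of the centre of the ball. Their worst-case error has order $\ell R^2/(R+mr)$, and it is asymptotic to $\pi\ell R^2/(3\sqrt3\,mr)$ when $R/m\ll r\ll R$. The proofs use harmonic analysis on the sphere and explicit measures that annihilate such networks.
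\end{abstract}

\section{Introduction}

This paper is about the biases of Random Vector Functional Link (RVFL) networks. By an RVFL we mean a random function
\[
N_n(x)=a_0+\sum_{j=1}^n a_j\rho(\langle w_j,x\rangle+b_j),\qquad x\in\R^m,
\]
in which $\rho$ is the ReLU, the pairs $(w_j,b_j)$ are iid, and only the outer weights $a_j$ are fitted to the target $f$. Each node bends along a hyperplane. We call the distance $|b_j|/|w_j|$ from that hyperplane to the origin the \emph{offset} of the node.

Salanevich and Schavemaker \cite{ss} approximate $\ell$-Lipschitz functions uniformly on a convex body of circumradius $R$. They take $w_j\sim N(0,\sigma^2I_m)$ and $b_j$ uniform on $[-\beta,\beta]$ with $\beta=\sigma R\sqrt m$. Since $|w_j|\approx\sigma\sqrt m$, the offsets then fill $[0,R]$. Some bias is indispensable, for otherwise $N_n-a_0$ is positively homogeneous. How much is really needed?

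Concentration of measure suggests $\beta\approx\sigma R$, the typical size of $\langle w_j,x\rangle$. The answer is smaller by another factor of $\sqrt m$. We first state it in its high-dimensional form, in which $\asymp$ hides absolute constants only.

\begin{main}[high-dimensional form]
Let $2^{-m}\leq\epsilon/(\ell R)\leq c$ and $0<\beta\leq\sigma R\sqrt m$. The number $n_\epsilon$ of nodes needed to approximate $\ell$-Lipschitz functions on the ball of radius $R$ with uniform error $\epsilon$ satisfies
\[
n_\epsilon^{1/m}\asymp\frac{\ell R}{\epsilon}\max\Bigl\{1,\frac{\sigma R}{\beta\sqrt m}\Bigr\}.
\]
\end{main}

In this regime, lowering $\beta$ from $\sigma R\sqrt m$ to $\sigma R/\sqrt m$ at a given width costs only a constant factor in accuracy. Below that point the error grows like $1/\beta$. For inputs with coordinates of order one we have $R\approx\sqrt m$, so the critical choice is to draw the bias on the same scale as a single weight.

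Gaussian weights are occasionally short, so a few offsets are large whatever $\beta$ is. Our second result, Theorem \ref{thm:floor}, describes what happens when all offsets are at most $r\leq R/2$, as with normalized weights and small biases. Universality is then lost. However, the worst-case error, relative to $\ell R$, tends to zero exactly when $mr/R\to\infty$, and we find its sharp constant for $R/m\ll r\ll R$.

The closest earlier result is that of \cite{ss}, which treats one value of $\beta$ and gives a width with exponent $2(m+3+1/m)$ in $\ell R/\epsilon$. We obtain the exponent $m+3$, together with a lower bound, for every $\beta$. For fixed $m$, the exponent $m+3$ can already be extracted, up to logarithms, from the work of Bach \cite{bach}. What is new here is the joint dependence on $\beta$ and $m$. We do not determine the exact exponent of $1/\epsilon$ in fixed dimension. Hsu et al.\ \cite{hsu} prove two-sided width bounds in $L_2$, using a tailored parameter distribution for the upper bound. The more recent works \cite{bgg,lmx,msx} concern the rate in $n$ and do not study shrinking biases.

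On restricted biases, Hornik \cite{hornik} showed that small weights and small biases together retain universality. Li et al.\ \cite{li} showed that a bounded parameter domain can leave a positive error. Dirksen et al.\ \cite{dirksen} separate sets using two layers of the kind considered here, assuming that $\beta$ is at least of order $\sigma R$. We know of no earlier result identifying either of the scales $\beta\approx\sigma R/\sqrt m$ and $r\approx R/m$.

Several ideas are borrowed. Lifting the target to a sphere and inverting the ReLU transform there is from \cite{bach}. Compactly supported extension followed by band-limited smoothing is from \cite{ss}, and Lemma \ref{lem:poly} is an anisotropic version of the Jackson theorem of Newman and Shapiro \cite{ns}. Through the link between ReLU networks and the Radon transform \cite{ongie}, small offsets correspond to the interior problem of tomography. Its nonuniqueness and its analysis by spherical harmonics are classical \cite{natterer}. Wojtowytsch \cite{woj} reduced a different radial ReLU problem in odd dimensions to polynomial approximation.

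The longer computations are in the appendix.

\subsection*{Conventions}

\begin{itemize}
\item Always $m\geq2$. The letters $c,C$ denote positive absolute constants that may change from line to line.
\item $B_R$ is the closed ball of radius $R$ about $0$ in $\R^m$, and $B=B_1$.
\item $\|\cdot\|_K$ is the supremum norm on $K$, and $\|\nu\|$ is the total variation of a measure $\nu$.
\item Polar coordinates are written $x=t\omega$. The uniform probability measures on $S^{m-1}$ and $S^m$ are $d\omega$ and $\mu$, and $\|\cdot\|_2$ is the norm of $L_2(\mu)$.
\item $x_+^\gamma$ equals $x^\gamma$ for $x>0$ and $0$ otherwise.
\end{itemize}

\section{Bird's-eye overview}

For the upper bound, we place the domain at height $1/m$ in $\R^{m+1}$ and extend $f$ homogeneously. The extension is about $m$ times steeper in the new direction than in the others. This costs nothing: polynomials of degree $D$ resolve distances of order $m/D$ in all directions at once, but distances of order $1/D$ in a single chosen direction. We write the approximating polynomial as a network of infinite width and then sample it.

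For the lower bound, we average a node of small offset against an even polynomial on the sphere of radius $t$. In odd dimensions and for $t$ larger than the offset, the result is a constant plus $t$ times a polynomial in $t^{-2}$. An oscillating Chebyshev measure annihilates such polynomials. Adding a small tail to this measure handles even dimensions too. Counting sign patterns then shows that many nodes must have offset above $1/m$.

For the sharp constant, we show conversely that such polynomials can be prescribed separately on each line through the origin. This reduces the problem to Favard's theorem in one variable.

\section{Main results and proofs}

We begin with the two quantities to be estimated.

\begin{defn}
Given the law of $(w,b)$, the \emph{required width} $n_\epsilon$ is the least $n$ with the following property. For each $\ell$-Lipschitz $f:B_R\to\R$, with probability at least $1/2$ there are outer weights such that $\|f-N_n\|_{B_R}\leq\epsilon$.
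\end{defn}

Splitting the nodes into independent blocks shows that $kn_\epsilon$ nodes succeed with probability at least $1-2^{-k}$. By Lipschitz extension \cite{mcshane}, upper bounds on $n_\epsilon$ apply to every subset of $B_R$, and in particular to the centred convex bodies of \cite{ss}.

\begin{defn}
Let $\V_r\subset C(B_R)$ be the closed span of the constants and all nodes of offset at most $r$. Let $E_m(r)$ be the supremum of the uniform distance $\dist(f,\V_r)$ over all $\ell$-Lipschitz $f:B_R\to\R$.
\end{defn}

\begin{main}
Let $w\sim N(0,\sigma^2I_m)$ and $b\sim\mathrm{Unif}[-\beta,\beta]$ be independent, with $\sigma,\beta>0$, and put $s=\beta\sqrt m/(\sigma R)$. For all $m\geq2$ and $0<\epsilon\leq c\ell R$,
\[
\max\{s,s^{-m}\}\Bigl(\frac{c\ell R}{\epsilon}\Bigr)^{m-1}\leq n_\epsilon\leq\max\{s,s^{-m}\}\Bigl(\frac{C\ell R}{\epsilon}\Bigr)^{m+3}.
\]
\end{main}

\begin{theorem}\label{thm:floor}
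For all $m\geq2$ and $0<r\leq R/2$,
\[
\frac{c\,\ell R^2}{R+mr}\leq E_m(r)\leq\frac{C\,\ell R^2}{R+mr}.
\]
If $r/R\to0$ and $mr/R\to\infty$, then
\[
E_m(r)=\Bigl(\frac{\pi}{3\sqrt3}+o(1)\Bigr)\frac{\ell R^2}{mr}.
\]
\end{theorem}

The lower bounds place no restriction on the size of the outer weights. By rescaling and the homogeneity of $\rho$, we assume from now on that $\sigma=R=\ell=1$, so that $s=\beta\sqrt m$.

\subsection{Proof of the Main Theorem: upper bound}

Absorbing a constant into $a_0$, we assume $f(0)=0$. Extend $f$ to a $1$-Lipschitz function on $\R^m$ and clip it between $\pm\rho(2-|x|)$. This leaves $f$ unchanged on $B$. We may therefore assume that
\begin{equation}\label{eq:adm}
f\text{ is $1$-Lipschitz on }\R^m,\qquad f(0)=0,\qquad f=0\text{ outside }B_2.
\end{equation}
For $(y,z)\in\R^m\times\R$, put $F(y,z)=m|z|\,f\bigl(y/(mz)\bigr)$ if $z\neq0$, and $F(y,0)=0$. Then $F$ is even and positively homogeneous, $F(x,1/m)=f(x)$, and $|F(y,z)|\leq|y|$.

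\begin{lem}\label{lem:lift}
$|F(y,z)-F(y',z')|\leq|y-y'|+2m|z-z'|$.
\end{lem}
\begin{proof}
The bound in $y$ is immediate. Fix $y$ and write $x=y/(mz)$. The function $F(y,\cdot)$ is continuous, and locally Lipschitz away from $0$. Its derivative vanishes where $|x|>2$. Elsewhere its modulus is almost everywhere at most $m(|f(x)|+|x|)\leq2m$, because $|f(x)|\leq2-|x|$ there.
\end{proof}

\begin{lem}\label{lem:poly}
For $\lambda\geq1$ there is an even polynomial $P$ on $\R^{m+1}$ of degree at most $8\lambda m$ with $\|F-P\|_{S^m}\leq10/\lambda$.
\end{lem}
\begin{proof}
Let $X_1,\dots,X_{m+1}$ be iid with the even density
\[
x\mapsto\frac1\pi\Bigl|\int_{-1/2}^{1/2}\cos(\pi\xi)e^{ix\xi}\,d\xi\Bigr|^2.
\]
By Plancherel's theorem this has mass $1$ and variance $\pi^2$. Its Fourier transform is supported in $[-1,1]$. Let $\bar F$ be $F$ clipped to $[-1,1]$, so that $\bar F=F$ on $S^m$, and put
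\[
F_\lambda=\E\bar F(\,\cdot-X),\qquad X=\frac1\lambda\Bigl(\frac{X_1}{\sqrt m},\dots,\frac{X_m}{\sqrt m},\frac{X_{m+1}}{m}\Bigr).
\]
Lemma \ref{lem:lift} gives $|\bar F-F_\lambda|\leq3\pi/\lambda$. The function $F_\lambda$ is even, is bounded by $1$, and has spectrum in the ball of radius $\sqrt2\lambda m$. By Bernstein's inequality, its directional derivatives of order $k$ are bounded by $(\sqrt2\lambda m)^k$.

Take $k=\lceil8\lambda m\rceil$ and let $P$ be the Taylor polynomial of $F_\lambda$ at $0$ of degree $k-1$. On $S^m$,
\[
|F_\lambda-P|\leq(e\sqrt2\lambda m/k)^k\leq2^{-k}\leq1/(16\lambda).
\]
Finally, $3\pi+1/16<10$.
\end{proof}

Next we turn $P$ into a network of infinite width.

\begin{lem}\label{lem:rep}
There is an absolute constant $C_*\geq1$ with the following property. For $f$ as in \eqref{eq:adm} and $\lambda\geq1$, there is $g\in L_2(\mu)$ with $\|g\|_2^2\leq(C_*\lambda)^{m+1}$ such that
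\[
h(x)=\int g(v)\rho\bigl(\langle v,(x,1/m)\rangle\bigr)\,d\mu(v)
\]
satisfies $|f(x)-h(x)|\leq10(|x|+1/m)/\lambda$ for all $x\in\R^m$.
\end{lem}
\begin{proof}
On $S^m$, write $P=\sum P_k$ as a sum of spherical harmonics of even degrees $k\leq8\lambda m$. The operator with kernel $|\langle v,v'\rangle|$ multiplies harmonics of even degree $k$ by a number $c_k$, where
\[
c_0=\int|v_1|\,d\mu\geq\frac1{m+1},\qquad\frac{c_{k+2}}{c_k}=\frac{1-k}{k+m+2};
\]
see \cite[\S3.4]{groemer}. For $k\geq2$, the ratio $|c_2/c_k|$ is thus the product of $1+(m+3)/l$ over odd $l$ with $1\leq l\leq k-3$. These factors decrease in $l$. Hence, for all even $k\geq0$,
\[
c_k^{-2}\leq(m+4)^5\prod_{l=1}^k\Bigl(1+\frac{m+3}l\Bigr)=(m+4)^5\binom{k+m+3}{m+3}\leq C^m\Bigl(1+\frac km\Bigr)^{m+3}.
\]
Put $g=2\sum P_k/c_k$. Since $g$ is even and $2\rho(z)=|z|+z$, we have $\int g(v)\rho(\langle v,\cdot\rangle)\,d\mu(v)=P$ on $S^m$. Lemma \ref{lem:poly} and homogeneity give the error bound.

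By Lemma \ref{lem:lift}, the harmonic components of $F$ satisfy $\sum k^2\|F_k\|_2^2\leq\|\nabla_{S^m}F\|_2^2\leq9m^2$. Therefore
\[
\Bigl(\sum_{k\leq8\lambda m}(1+k/m)^2\|P_k\|_2^2\Bigr)^{1/2}\leq\|F\|_2+3+9\lambda\|F-P\|_2\leq94,
\]
and so $\|g\|_2^2\leq4\cdot94^2\,C^m(9\lambda)^{m+1}$.
\end{proof}

\begin{lem}\label{lem:mc}
There is a function $G$ such that the RVFL with $a_0=0$ and $a_j=G(w_j,b_j)/n$ satisfies
\[
\E\|h-N_n\|_B\leq C^m\|g\|_2\sqrt{\max\{s,s^{-m}\}/n}.
\]
\end{lem}
\begin{proof}
Let $V=(w,mb)$ and $q=\min\{1,s\}$. On the centred ball of radius $q\sqrt m$ in $\R^{m+1}$, the density of $V$ is at least $(2\pi e)^{-m/2}/(2s\sqrt m)$. This ball contains a cube of side $q$. The law $\mu'$ of $v=V/|V|$ therefore satisfies $\mu'\geq p\mu$, where
\[
p=\frac{(2\pi e)^{-m/2}q^{m+1}}{2s\sqrt m}\geq\frac{c^m}{\max\{s,s^{-m}\}}.
\]
Put $\tilde g=g\,d\mu/d\mu'$ and $G(w,b)=\tilde g(v)/|V|$. Then $\E N_n=h$ and $\E\tilde g(v)^2\leq\|g\|_2^2/p$.

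Let $\varsigma_j$ be independent random signs. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{lt} each cost a factor of $2$, and give
\[
\E\|h-N_n\|_B\leq\frac4n\,\E\sup_{x\in B}\Bigl|\Bigl\langle\sum_j\varsigma_j|\tilde g(v_j)|v_j,(x,1/m)\Bigr\rangle\Bigr|\leq\frac{8\|g\|_2}{\sqrt{pn}}.\qedhere
\]
\end{proof}

Now take $\lambda=30/\epsilon$, so that $\|f-h\|_B\leq\epsilon/2$. If $n\geq\max\{s,s^{-m}\}(C/\epsilon)^{m+3}$, then $\E\|h-N_n\|_B\leq\epsilon/4$. Markov's inequality proves the upper bound.

\subsection{Proof of the Main Theorem: lower bound}

We first construct the annihilating measures. For $J>0$, let
\begin{equation}\label{eq:t}
t(\phi)=\bigl(1+J^2\sin^2(\phi/2)\bigr)^{-1/2}.
\end{equation}
This decreases from $1$ to $0$ as $\phi$ runs through $[0,\pi]$ and then through $\pi+i[0,\infty)$. Let $W$ be a real even trigonometric polynomial of degree at most $D$, and let $\alpha\geq D+1$. Define a finite signed measure $\nu=\nu_{\alpha,W}$ on $(0,1]$ by
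\begin{equation}\label{eq:nu}
\begin{split}
\int H\,d\nu={}&\int_0^\pi\frac{H(t(\phi))}{t(\phi)}W(\phi)\cos(\alpha\phi)\,d\phi\\
&-\sin(\pi\alpha)\int_0^\infty\frac{H(t(\pi+i\tau))}{t(\pi+i\tau)}W(\pi+i\tau)e^{-\alpha\tau}\,d\tau.
\end{split}
\end{equation}
We call the second term the \emph{tail}. For an even polynomial $\Pi$ of degree at most $2d$ and for $\eta\in S^{m-1}$, put
\begin{equation}\label{eq:T}
T_\eta f=\iint f(t\omega)\,\Pi(\langle\omega,\eta\rangle)\,d\omega\,d\nu(t).
\end{equation}

\begin{lem}\label{lem:null}
Suppose that $r^2(1+J^2)\leq1$, and that $D$, $d$ and $\alpha-D-d-(m+1)/2$ are nonnegative integers. If $f$ is a constant, or a node with offset outside $(r,1)$, then $T_\eta f$ does not depend on $\eta$.
\end{lem}

The proof, given in the appendix, compares two integral formulas for the Bessel function $I_\alpha$. Taking $W$ and $\Pi$ to be concentrated kernels yields the next lemma, also proved there.

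\begin{lem}\label{lem:test}
There is an absolute constant $c_*>0$ with the following property. For $0<r\leq1/2$ and $0<\vartheta\leq1/80$, there are $M\geq(4\vartheta)^{1-m}$ linear functionals $T_1,\dots,T_M$ on $C(B)$ of norm at most $1$ such that
\begin{itemize}
\item[(i)] they agree with one another on constants and on nodes with offset outside $(r,1)$;
\item[(ii)] for each $\varsigma\in\{\pm1\}^M$ there is a $1$-Lipschitz $f_\varsigma$ with $\varsigma_iT_if_\varsigma\geq c_*\vartheta/(1+mr)$ for all $i$.
\end{itemize}
\end{lem}

Apply Lemma \ref{lem:test} with $r=1/m$ and $\vartheta=4\epsilon/c_*$, which is at most $1/80$ for $\epsilon\leq c$. Then $M\geq20$ and $\varsigma_iT_if_\varsigma\geq2\epsilon$. Draw $n=n_\epsilon$ nodes, and let $Z$ count those with offset in $(1/m,1)$.

By (i), as the outer weights vary, $(T_iN_n)_{i\leq M}$ stays in a subspace of dimension at most $Z+1$. If $\|f_\varsigma-N_n\|_B\leq\epsilon$, this vector lies in the open orthant with signs $\varsigma$. A subspace of $\R^M$ of dimension at most $Z+1$ meets at most $2\sum_{i\leq Z}\binom{M-1}{i}$ open orthants \cite{cover}. When $Z\leq M/4$, the proportion of the $f_\varsigma$ that can be approximated is therefore at most
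\[
\P\bigl\{\mathrm{Bin}(M-1,\tfrac12)\leq M/4\bigr\}\leq\frac{4(M-1)}{(M-2)^2}\leq\frac14,
\]
by Chebyshev's inequality. Each $f_\varsigma$ can be approximated with probability at least $1/2$. Averaging over $\varsigma$ gives $\P\{Z>M/4\}\geq1/4$, so $\E Z\geq M/16$.

On the other hand, $B$ has volume at most $(2\pi e/m)^{m/2}$. Hence
\begin{align*}
\P\{|b|>|w|/m\}&\leq\P\{|w|<s\sqrt m\}\leq(s\sqrt e)^m,\\
\P\{|b|<|w|\}&\leq\E|w|/\beta\leq m/s.
\end{align*}
It follows that $\E Z\leq2^mn/\max\{s,s^{-m}\}$, and so
\[
n\geq\max\{s,s^{-m}\}\,2^{-m-4}\Bigl(\frac{c_*}{16\epsilon}\Bigr)^{m-1}.
\]
Since $m+4\leq6(m-1)$, the Main Theorem is proved.\qed

\subsection{Proof of Theorem \ref{thm:floor}}

We will use the following cap estimate. If $v$ is uniform on $S^k$, then
\begin{equation}\label{eq:cap}
\P\{v_1^2+\dots+v_k^2\leq a^2\}\leq a^k\qquad(a>0).
\end{equation}
Indeed, the sum has law $\mathrm{Beta}(k/2,1/2)$, which stochastically dominates $\mathrm{Beta}(k/2,1)$.

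\begin{lem}\label{lem:local}
Let $0<r\leq\delta\leq1$. If $f$ is $1$-Lipschitz on $\R^m$ and vanishes at $0$ and outside $B_{2\delta}$, then $\dist(f,\V_r)\leq C\delta/(mr)$.
\end{lem}
\begin{proof}
Put $\lambda=mr/(16C_*\delta)$. We show that the distance is at most $16/\lambda$. As $\|f\|_B\leq1$, we may assume $\lambda\geq1$. Applying Lemma \ref{lem:rep} to $f(\delta\,\cdot)/\delta$ gives
\[
\Bigl|f(x)-\int g(v)\rho\bigl(\langle v,(x,\delta/m)\rangle\bigr)\,d\mu(v)\Bigr|\leq\frac{15}\lambda\qquad(x\in B).
\]
The node indexed by $v$ has offset at most $r$ unless $|(v_1,\dots,v_m)|<\delta/(mr)$. By \eqref{eq:cap} and the Cauchy--Schwarz inequality, these exceptional $v$ contribute at most
\[
2\|g\|_2(16C_*\lambda)^{-m/2}\leq2\sqrt{C_*\lambda}\,4^{-m}\leq1/\lambda,
\]
where we used $\lambda\leq C_*\lambda\leq m/16$. The rest of the integral belongs to $\V_r$.
\end{proof}

Lemma \ref{lem:local} with $\delta=1$, the reduction to \eqref{eq:adm}, and the trivial bound $E_m(r)\leq1$ give $E_m(r)\leq C/(1+mr)$. For the reverse inequality, use Lemma \ref{lem:test} with $\vartheta=1/80$ and $\varsigma_1=1=-\varsigma_2$. The functional $(T_1-T_2)/2$ has norm at most $1$, vanishes on $\V_r$, and is at least $c/(1+mr)$ at $f_\varsigma$. This proves the first assertion.

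For the sharp constant we need explicit members of $\V_r$. Let $\kappa=1$ for odd $m$ and $\kappa=1/2$ for even $m$, and put $\Omega(t)=(1-r^2/t^2)_+^\kappa$.

\begin{lem}\label{lem:module}
Let $Y\in C(S^{m-1})$ and let $i$ be an integer with $0\leq i\leq(m-5)/2$. Then $\V_r$ contains $Y(\omega)t^{-2i-1}\Omega(t)$ if $Y$ is even, and $Y(\omega)t^{-2i}\Omega(t)$ if $Y$ is odd.
\end{lem}

Now take $J=\sqrt{r^{-2}-1}$ in \eqref{eq:t}, so that $t(\phi)$ ranges over $[r,1]$ for real $\phi$. Polynomials in $t^{-2}$ are exactly the even trigonometric polynomials in $\phi$ of the same degree, and
\begin{equation}\label{eq:speed}
|t'(\phi)|=\frac J2\,t^2\sqrt{1-t^2}\,|\cos(\phi/2)|\leq\frac{J}{3\sqrt3}.
\end{equation}
Favard's constant for degree about $m/2$ is about $\pi/m$, which explains the value $\pi/(3\sqrt3\,mr)$. The last two lemmas make this precise and complete the proof of Theorem \ref{thm:floor}. They are proved in the appendix, as is Lemma \ref{lem:module}.

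\begin{lem}\label{lem:sup}
As $r\to0$ and $mr\to\infty$, we have $\limsup mrE_m(r)\leq\pi/(3\sqrt3)$.
\end{lem}

\begin{lem}\label{lem:inf}
As $r\to0$ and $mr\to\infty$, we have $\liminf mrE_m(r)\geq\pi/(3\sqrt3)$.
\end{lem}

\appendix

\section{Proofs of the lemmas}

\subsection{Lemma \ref{lem:null}}

For $\alpha>0$, define a finite signed measure $\Lambda_\alpha$ on $[-1,\infty)$ by
\[
\int\Phi\,d\Lambda_\alpha=\int_0^\pi\Phi(-\cos\phi)\cos(\alpha\phi)\,d\phi-\sin(\pi\alpha)\int_0^\infty\Phi(\cosh\tau)e^{-\alpha\tau}\,d\tau.
\]
Direct integration shows that it annihilates constants. We claim that if $\gamma\geq-1/2$ and $j=\alpha-\gamma-1$ is a nonnegative integer, then
\begin{equation}\label{eq:kill}
\Theta(a)\coloneqq\int(a-x)_+^\gamma\,d\Lambda_\alpha(x)=0\quad\text{for almost every }a>1.
\end{equation}
The formulas of Schl\"afli and Poisson \cite[(10.32.4), (10.32.2)]{dlmf} state that, for $z>0$,
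\[
\int e^{-zx}\,d\Lambda_\alpha(x)=\pi I_\alpha(z)=\frac{\sqrt\pi\,(z/2)^\alpha}{\Gamma(\alpha+1/2)}\int_{-1}^1e^{-za}(1-a^2)^{\alpha-1/2}\,da.
\]
Thus $\int e^{-za}\Theta(a)\,da=\pi\Gamma(\gamma+1)z^{-\gamma-1}I_\alpha(z)$ is a constant multiple of
\[
z^j\int_{-1}^1e^{-za}(1-a^2)^{\alpha-1/2}\,da=\int_{-1}^1e^{-za}\,\partial_a^j(1-a^2)^{\alpha-1/2}\,da.
\]
There are no boundary terms, because $j\leq\alpha-1/2$. Uniqueness of Laplace transforms gives \eqref{eq:kill}.

We turn to the lemma. The functional $T_\eta$ annihilates odd functions, and $T_\eta1$ does not depend on $\eta$. This settles affine functions, and hence nodes of offset at least $1$. Since $2\rho(z)=|z|+z$, it remains to show that $T_\eta|\langle\theta,\cdot\rangle+b|=0$ for $|\theta|=1$ and $0\leq b\leq r$.

The even part of this function is $\max\{|\langle\theta,\cdot\rangle|,b\}$. The variable $\xi=\langle\theta,\omega\rangle$ has density proportional to $(1-\xi^2)^{(m-3)/2}$. The conditional mean of $\Pi(\langle\omega,\eta\rangle)$ given $\xi$ is an even polynomial in $\xi$ of degree at most $2d$. So it suffices to show that $\nu$ annihilates
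\[
H(t)=\int_0^1\max\{t\xi,b\}(1-\xi^2)^\gamma\,d\xi,\qquad\gamma-\frac{m-3}2\in\{0,1,\dots,d\}.
\]
Write $W(\phi)=\sum_{|l|\leq D}\hat W_le^{il\phi}$ and $u=t^{-2}=1+J^2(1+x)/2$. Definition \eqref{eq:nu} then reads
\[
\int H\,d\nu=\sum_{|l|\leq D}\hat W_l\int\frac{H(t)}t\,d\Lambda_{\alpha+l}(x).
\]
Using $\max\{t\xi,b\}=t\xi+\rho(b-t\xi)$ and substituting $y=t\xi$, we get
\[
\frac{H(t)}t=\frac1{2\gamma+2}+\int_0^b(b-y)\,u(1-y^2u)_+^\gamma\,dy.
\]
The integrand is nonnegative and $H(t)/t=O(\sqrt u)$ is $|\Lambda_{\alpha+l}|$-integrable, so Fubini's theorem applies. Now
\[
y^2u(1-y^2u)_+^\gamma=(1-y^2u)_+^\gamma-(1-y^2u)_+^{\gamma+1}.
\]
For $0<y<r$, the quantity $1-y^2u$ is a positive multiple of $a-x$ with $a=2(y^{-2}-1)/J^2-1>1$. Also, $\alpha+l-\gamma-2$ is a nonnegative integer. By \eqref{eq:kill}, $\Lambda_{\alpha+l}$ annihilates both terms on the right for almost every $y$.\qed

\subsection{Lemma \ref{lem:test}}

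For an integer $S\geq1$, the Jackson kernel
\[
W_S(\phi)=\Bigl(\frac{\sin(S\phi/2)}{S\sin(\phi/2)}\Bigr)^4
\]
is an even trigonometric polynomial of degree less than $2S$. It satisfies
\begin{align}
0\leq W_S(\phi)&\leq C(1+S|\phi|)^{-4}&&(|\phi|\leq\pi+1),\label{eq:W1}\\
|W_S(\phi+i\tau)|&\leq Ce^{2S\tau}\bigl(S\cosh(\tau/2)\bigr)^{-4}&&(|\phi-\pi|\leq1,\ \tau\geq0),\label{eq:W2}
\end{align}
where the second bound follows from $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$. For $J\geq1$ we also have
\begin{equation}\label{eq:tinv}
1/t(\phi)\leq1+J|\phi|,\qquad1/t(\pi+i\tau)\leq2J\cosh(\tau/2).
\end{equation}
Choose
\[
J=\Bigl\lfloor\frac1{2r}\Bigr\rfloor,\quad W=W_J,\quad D=2J,\quad L=\Bigl\lceil\frac{16}\vartheta\Bigr\rceil,\quad d=mL,\quad\alpha=D+d+\frac{m+1}2.
\]
Let $\Pi(\cos\theta)$ be proportional to $(\sin L\theta/\sin\theta)^{2m}$, normalized so that $\Pi(\langle\omega,\eta\rangle)\,d\omega$ is a probability measure. The hypotheses of Lemma \ref{lem:null} hold. Since $J\geq1/(4r)$, we have $2\leq\alpha/J\leq C(1+mr)/\vartheta$.

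\emph{The radial factor.} By \eqref{eq:W1}--\eqref{eq:tinv}, $\|\nu\|\leq C/J$. Define
\[
\chi(t(\phi))=\cos(\alpha\phi)\sin^2(\pi J\phi)\qquad(1/J\leq\phi\leq2/J),
\]
and $\chi=0$ elsewhere on $[0,1]$. On this interval $t\geq1/\sqrt2$, $W\geq\sin^41$ and $|t'|=\frac14J^2t^3\sin\phi\geq cJ$. Hence $\chi$ is $(C\alpha/J)$-Lipschitz, and
\[
\int\chi\,d\nu\geq\frac cJ\int_1^2\cos^2(\alpha y/J)\sin^2(\pi y)\,dy\geq c\|\nu\|.
\]
For the last step, note that the integral over $[1,2]$ is a positive continuous function of $\alpha/J$ with limit $1/4$ at infinity.

\emph{The angular factor.} Let $\angle(\omega,\eta)=\arccos|\langle\omega,\eta\rangle|$. Under $\Pi(\langle\omega,\eta\rangle)\,d\omega$, this angle has density proportional to $\sin^{2m}(L\theta)\sin^{-m-2}\theta$ on $[0,\pi/2]$. Use $x/2\leq\sin x\leq x$ on $[0,\pi/2]$. The integrals of this expression over $[0,1/L]$ and $[\vartheta,\pi/2]$ are then, respectively,
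\[
\text{at least }\ \frac{(L/2)^{2m}\,2^{2-m}L^{1-m}}{m-1}\qquad\text{and at most }\ \frac{2^{m+2}\vartheta^{-m-1}}{m+1}.
\]
So the angle exceeds $\vartheta$ with probability at most $16^m(L\vartheta)^{-m-1}\leq1/16$.

Let $\eta_1,\dots,\eta_M$ be a maximal $4\vartheta$-separated set for $\angle$. By maximality and \eqref{eq:cap}, $M\geq(4\vartheta)^{1-m}$. The function
\[
\psi_\varsigma(\omega)=\sum_i\varsigma_i\min\bigl\{1,\rho\bigl(2-\angle(\omega,\eta_i)/\vartheta\bigr)\bigr\}
\]
is bounded by $1$, is $(C/\vartheta)$-Lipschitz, and equals $\varsigma_i$ where $\angle(\omega,\eta_i)\leq\vartheta$. Thus $\varsigma_i\int\psi_\varsigma(\omega)\Pi(\langle\omega,\eta_i\rangle)\,d\omega\geq7/8$.

Finally, put $T_i=T_{\eta_i}/\|\nu\|$ and
\[
f_\varsigma(t\omega)=\frac{c\vartheta}{1+mr}\,\chi(t)\psi_\varsigma(\omega).
\]
Since $\chi$ vanishes for $t<1/\sqrt2$, this function is $1$-Lipschitz when $c$ is small. Lemma \ref{lem:null} gives (i), and the radial and angular estimates give (ii).\qed

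\subsection{Lemma \ref{lem:module}}

By density, we may assume that $Y$ is a spherical harmonic of degree $k$. Put $\gamma=k+(m-3)/2$, and let $j$ be an integer with $\lfloor k/2\rfloor\leq j\leq\gamma-\kappa$. Let $\zeta$ be smooth, even and compactly supported in $\{0<|b|<r\}$, and write $\mathcal D\zeta=(\zeta/b)'$.

By parity and integration by parts, $\mathcal D^j\zeta$ annihilates polynomials of degree at most $2j-1$. Since $2j-1\geq k-2$, there is a smooth $U$ with $U^{(k)}=\mathcal D^j\zeta$ and with $U''$ supported in $[-r,r]$. This $U$ differs from $\int U''(b)\rho(\,\cdot-b)\,db$ by an affine function, and $z=\rho(z)-\rho(-z)$. So $U(\langle\theta,\cdot\rangle)\in\V_r$ for every unit vector $\theta$.

Integrate this against $Y(\theta)\,d\theta$. By the Funk--Hecke and Rodrigues formulas \cite[Ch.~3]{groemer}, the result is a nonzero constant times $Y(\omega)$ times
\begin{align*}
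\int_{-1}^1U(t\xi)\,\partial_\xi^k(1-\xi^2)^\gamma\,d\xi
&=(-1)^kt^{k-1}\int\mathcal D^j\zeta(b)\,(1-b^2/t^2)_+^\gamma\,db\\
&=(-1)^k\frac{2^j\,\Gamma(\gamma+1)}{\Gamma(\gamma-j+1)}\,t^{k-1-2j}\int\zeta(b)(1-b^2/t^2)_+^{\gamma-j}\,db.
\end{align*}
Let $\zeta$ be a probability density concentrating at $\pm r$. The convergence is uniform because $\gamma-j>0$. Hence $\V_r$ contains $Y(\omega)t^{k-1-2j}(1-r^2/t^2)_+^{\gamma-j}$.

Put $u=t^{-2}$ and $I=\gamma-\kappa-\lfloor k/2\rfloor$, an integer which is at least $(m-5)/2$. The functions just obtained are
\[
Y(\omega)\,t^{k-1-2\lfloor k/2\rfloor}\,\Omega(t)\,u^l(1-r^2u)^{I-l},\qquad0\leq l\leq I.
\]
The polynomials $u^l(1-r^2u)^{I-l}$ span all polynomials of degree at most $I$, and the lemma follows.\qed

\subsection{Lemma \ref{lem:sup}}

Fix $0<\delta<1/10$, and let $f$ be $1$-Lipschitz on $B$ with $f(0)=0$. All $o(1)$ terms below are uniform in $f$. Split $f=f_0+f_1$, where $f_0(x)=f(x)\min\{1,\rho(2-|x|/\delta)\}$. Both parts are $3$-Lipschitz. Lemma \ref{lem:local} gives $\dist(f_0,\V_r)\leq C\delta/(mr)$. The function $f_1$ vanishes on $B_\delta$ and equals $f$ outside $B_{2\delta}$.

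With $J=\sqrt{r^{-2}-1}$, put
\[
H_\omega(\phi)=f_1(t(\phi)\omega)/\Omega(t(\phi)),
\]
read as $0$ where $t(\phi)\leq\delta$. This function is even and $2\pi$-periodic. We have $\Omega\to1$ in $C^1[\delta,1]$. Where $t\leq2\delta$, \eqref{eq:speed} gives $3|t'|\leq6\delta^2J<J/(3\sqrt3)$. Using \eqref{eq:speed} elsewhere too, we see that $H_\omega$ has Lipschitz constant at most $(1+o(1))J/(3\sqrt3)$.

The Favard--Akhiezer--Krein theorem \cite[Ch.~7, \S4]{dl} provides an even trigonometric polynomial of degree at most $L$, convolution with which changes any $2\pi$-periodic $1$-Lipschitz function by at most $\pi/(2L+2)$. Apply it to $H_\omega$ with $L=\lfloor(1/2-\delta)m\rfloor$. We obtain polynomials $p_\omega$ of degree at most $L$, with coefficients continuous in $\omega$, such that $\Phi(t\omega)=\Omega(t)p_\omega(t^{-2})$ satisfies
\[
\|f_1-\Phi\|_B\leq\frac{\pi+o(1)}{3\sqrt3\,(1-2\delta)\,mr}.
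\]
Here we used that $\Omega\leq1$ and that both functions vanish on $B_r$.

Let $d=\lfloor\delta m/2\rfloor$, so that $L+d\leq(m-5)/2$ for large $m$. By Lemma \ref{lem:module}, the odd part of $\Phi$ lies in $\V_r$. The even part is eventually bounded by $2$, and it lies in $\V_r$ after multiplication by $t^{-1}q(t^{-2})$, for any polynomial $q$ of degree at most $d$. It remains to make this factor close to $1$ on $[r,1]$.

Let $Q(u)$ be the Chebyshev polynomial of degree $d$ evaluated at $1+2(1-u)/J^2$. Then $|Q|\leq1$ on $[1,1+J^2]$, and $Q(-z^2)\geq Q(0)\geq e^{d/J}/2$ for real $z$. The function
\[
q(u)=\frac2\pi\int_0^\infty\Bigl(1-\frac{Q(u)}{Q(-z^2)}\Bigr)\frac{dz}{u+z^2}
\]
is a polynomial of degree less than $d$. Since $\frac2\pi\int_0^\infty(u+z^2)^{-1}dz=u^{-1/2}$, on $[1,1+J^2]$ we have
\[
|\sqrt u\,q(u)-1|\leq2e^{-d/J}=o\bigl(1/(mr)\bigr).
\]
Therefore $\limsup mrE_m(r)\leq\pi/\bigl(3\sqrt3(1-2\delta)\bigr)+C\delta$. Let $\delta\to0$.\qed

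\subsection{Lemma \ref{lem:inf}}

Fix $0<\delta<1/10$, and let a bar denote the mean over a period. The sawtooth $\Delta(x)=\arcsin(\cos x)$ is $1$-Lipschitz, with $\Delta(0)=\pi/2=-\Delta(\pi)$. Let $A$ be a Fej\'er kernel minus its translate by $\pi$. Then $A(x)=\sum_lA_l\cos lx$ is a finite sum over odd $l\geq1$, and $\overline{|A|}\leq2$. Fix its degree so large that $\overline{A\Delta}\geq\pi-2\delta$.

Put $J=\sqrt{r^{-2}-1}$, $\phi_0=\sqrt2/J$ and $S=\lceil\sqrt{mJ}\rceil$. Then $J$, $S/J$ and $m/S$ all tend to infinity. Choose
\begin{gather*}
W(\phi)=W_S(\phi-\phi_0)+W_S(\phi+\phi_0),\qquad D=2S,\qquad d=\lceil\delta m\rceil,\\
\alpha=D+d+\tfrac{m+1}2=\bigl(\tfrac12+\delta+o(1)\bigr)m,\qquad\nu=\sum_lA_l\,\nu_{l\alpha,W}.
\end{gather*}
Let $\Pi(\xi)$ be the multiple of $\xi^{2d}$ with $\int\Pi(\omega_1)\,d\omega=1$, and define $T_\eta$ by \eqref{eq:T}. As $(l-1)\alpha$ is a nonnegative integer, Lemma \ref{lem:null} applies to each term of $\nu$. So, with $e_1,e_2$ the first two coordinate vectors, $T=(T_{e_1}-T_{e_2})/2$ annihilates $\V_r$. Its norm is at most $\|\nu\|$.

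\emph{The radial factor.} Choose zeros $\phi_\pm=\phi_0\pm(1+o(1))(SJ)^{-1/2}$ of $\Delta(\alpha\,\cdot)$. Put $\chi(t(\phi))=\Delta(\alpha\phi)$ on $[\phi_-,\phi_+]$, and $\chi=0$ elsewhere. On this interval $t^2\to2/3$, so \eqref{eq:speed} is asymptotically an equality. Thus $\chi$ has Lipschitz constant $(1+o(1))3\sqrt3\,\alpha/J$.

By \eqref{eq:W2} and \eqref{eq:tinv}, the tails of $\nu$ have total variation $O(J/S^4)=o(1/S)$. The rest of $\nu$ has density $A(\alpha\phi)W(\phi)/t(\phi)$ in $\phi\in[0,\pi]$. Substitute $\phi=\phi_0+y/S$. The weight $W/t$ converges pointwise in $y$ to $\sqrt{3/2}\,\bigl(\sin(y/2)/(y/2)\bigr)^4$, whose integral we call $I$. By \eqref{eq:W1} and \eqref{eq:tinv} the weight is dominated by $C(1+|y|)^{-3}$, so it converges in $L_1$.

Since $\alpha/S\to\infty$, the Riemann--Lebesgue lemma allows us to replace a continuous periodic function of $\alpha\phi$ by its mean. This yields
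\[
S\|\nu\|\to I\,\overline{|A|},\qquad S\int\chi\,d\nu\to I\,\overline{A\Delta}.
\]
Hence $\int\chi\,d\nu\geq(\pi/2-\delta-o(1))\|\nu\|$.

\emph{The angular factor.} Under $\Pi(\omega_1)\,d\omega$, the vector $(\omega_1^2,\dots,\omega_m^2)$ is Dirichlet distributed with parameters $(d+\frac12,\frac12,\dots,\frac12)$. So $\omega_1^2-\omega_2^2$ converges in probability to $\delta/(\delta+\frac12)>\delta$. Let $\psi$ be $(\omega_1^2-\omega_2^2)/\delta$ clipped to $[-1,1]$. Then $\int\psi\,\Pi(\omega_1)\,d\omega\to1$, and by symmetry $\int\psi\,\Pi(\omega_2)\,d\omega\to-1$.

The function $f(t\omega)=\chi(t)\psi(\omega)$ therefore satisfies
\[
\dist(f,\V_r)\geq Tf/\|\nu\|\geq\pi/2-\delta-o(1).
\]
Its Lipschitz constant is at most
\[
(1+o(1))3\sqrt3\,\alpha/J+C/\delta=(1+o(1))\,3\sqrt3\,(\tfrac12+\delta)\,mr.
\]
Divide $f$ by this bound and let $\delta\to0$.\qed

\end{document}
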